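# On the Sparsity and Learnability of Hitting-Time Quasimetrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected time a random process takes to get from one state to another is an asymmetric distance, and a standard target of quasimetric learning. An $n$-state Markov chain defines this distance through as many as $n^2$ transition probabilities. We prove that nearly linearly many always suffice. Every irreducible chain with largest expected hitting time $\Delta$ can be reweighted onto $n\cdot\mathrm{polylog}(n\Delta)/\varepsilon^2$ of its transitions so that **every expected hitting time is preserved within a factor $1\pm\varepsilon$**. The same sparse chain works for all discount factors at once and has exactly the same stationary distribution. It can be found in expected polynomial time. We assume nothing about reversibility, mixing or treewidth. Sparse chains are therefore a differentiable model of these quasimetrics with an exact triangle inequality, distortion near $1$, and nearly linear sample complexity. We also show that the dependence on $\log\Delta$ cannot be removed.

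## 1 Introduction

An agent that wants to reach a goal needs to know how far away the goal is. When the dynamics are random, a natural answer is the expected time until first arrival. This *hitting time* is asymmetric and satisfies the triangle inequality, so it is a quasimetric. It and its discounted versions are used as learned distances in goal-conditioned reinforcement learning [13, 18].

Wang and Isola [26] list hitting times among their motivating examples for quasimetric learning. They ask for a differentiable model that respects the quasimetric constraints and fits distances with low distortion. Their Poisson Quasimetric Embedding (PQE) has distortion $O(t\log^2 n)$ on $n$ points of treewidth $t$, with polynomially many latent coordinates per point. They leave a data-dependent analysis open.

For a chain with dense transitions, this guarantee says little. The treewidth can be of order $n$, and the model has more parameters than there are distances. We therefore ask: *how small can a model be if it must be a quasimetric and reproduce every hitting time of a chain?*

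The answer is nearly linear in $n$, and the model can itself be a Markov chain. Our contributions are as follows.

- We show that neither low-dimensional PQE-LH and norm embeddings nor spectral approximation give such a model (Section 3).
- We prove that every Markov chain has a sparse reweighting that preserves all hitting times, at all discounts, to relative error $\varepsilon$ (Section 4). We know of no earlier sparsifier with this guarantee, even for reversible chains without discounting.
- We derive a distribution-free generalization bound for sparse chains, and prove lower bounds that mark the limits of the theorem (Section 5).

Full proofs are in the appendix.

## 2 Preliminaries on Hitting Times and Stationary Flows

Let $P$ be an irreducible transition matrix on a set $\mathcal X$ of $n\ge2$ states, with stationary distribution $\pi$. A *transition* is a pair $(a,b)$ with $P(a,b)>0$. Loops count as transitions. Write $T_y=\min\{t\ge0:X_t=y\}$ and $u^+=\max(u,0)$.

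**Definition 2.1 (Hitting-Time Quasimetrics).** For a discount $\gamma\in(0,1]$, let
$$H_\gamma(x,y)=\mathbb E_x\sum_{0\le t<T_y}\gamma^t,\qquad \Delta=\max_{x,y}H_1(x,y).$$

Equivalently, kill the chain with probability $1-\gamma$ at each step, and count the time it spends alive before reaching $y$. The strong Markov property shows that $H_\gamma$ is a quasimetric. Its off-diagonal values lie in $[1,\Delta]$. Some state has expected return time at least $n$, so $\Delta\ge n-1$.

As in [26], the *distortion* of a predictor $\hat d$ is $\max(\hat d/d)\cdot\max(d/\hat d)$, over distinct pairs. A predictor that is a quasimetric has the optimal *violation*, $1$.

**Stationary flows.** Put $c_{ab}=\pi(a)P(a,b)$, $C=(c_{ab})$ and $\Pi=\mathrm{diag}(\pi)$. The row sums and column sums of $C$ both equal $\pi$. Any nonnegative matrix with these sums defines a chain for which $\pi$ is stationary.

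The Dirichlet form and effective resistance are
$$\mathcal D(\phi)=\phi^\top(\Pi-C)\phi=\tfrac12\sum_{a,b}c_{ab}(\phi(a)-\phi(b))^2,\qquad R(u,v)=\max_{\mathcal D(\phi)>0}\frac{(\phi(u)-\phi(v))^2}{\mathcal D(\phi)}.$$
The function $R$ is a metric [15], and Foster's theorem [10] gives
$$\sum_{a,b}c_{ab}R(a,b)=2(n-1).\tag{1}$$

**Green functions.** A *test* is a triple $(x,y,\gamma)$ with $x\ne y$. Given a test, let $A$ be $\Pi-\gamma C$ with row and column $y$ removed. Let $\Gamma=A^{-1}$, extended by zeros on that row and column. Then $\pi(v)\Gamma(u,v)$ is the expected number of visits to $v$ before $T_y$, for the killed chain started at $u$. We write
$$g=\Gamma(x,\cdot),\qquad h=\Gamma\pi=H_\gamma(\cdot,y),\qquad V=h(x)=\langle g,\pi\rangle .$$

**Fact 2.2 (Green Function Inequalities).** For all states $u,v$:

1. Both $\Gamma(u,u)-\Gamma(u,v)$ and $\Gamma(v,v)-\Gamma(u,v)$ lie in $[0,R(u,v)/\gamma]$.
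2. $\Gamma(u,v)h(v)\le\Gamma(v,v)h(u)$ and $g(u)\Gamma(u,v)\le\Gamma(u,u)g(v)$.

**Fact 2.3 (Few Discounts Suffice).** For $\delta\in(0,1]$ and $\Delta\ge1$, there is a set $\mathcal G(\delta,\Delta)\ni1$ of $O(\delta^{-1}\log(2\Delta/\delta))$ discounts with the following property. Let $\bar\gamma$ be its least element that is at least $\gamma$. Every chain with hitting times at most $\Delta$ satisfies $H_\gamma\le H_{\bar\gamma}\le(1+\delta)H_\gamma$.

## 3 Modeling Hitting-Time Quasimetrics

### 3.1 Hypothesis Spaces

**Latent quasimetrics.** These models apply a quasimetric on $\mathbb R^d$ to encoded states. Examples are asymmetric seminorms of $u-v$ [19] and the PQE-LH head of [26],
$$\sum_i\alpha_i\Big(1-\exp\Big(-\sum_j(u_{ij}-v_{ij})^+\Big)\Big),\qquad\alpha_i\ge0.$$
Both can need a quadratic number of coordinates in total, even at treewidth two.

**Proposition 3.1 (Latent Dimension of a Cycle).** Consider the chain that moves deterministically around a directed $n$-cycle. An embedding of $H_1$ with distortion $K$ into either head has $d\ge(n-1)/(2K)$.

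**Sparse chains.** Let $\mathcal S_M$ be the set of irreducible chains on $\mathcal X$ with at most $M$ transitions. A member of $\mathcal S_M$ predicts its own hitting times. These predictions always have violation $1$. They are rational functions of the transition probabilities, hence differentiable in them. What remains to be determined is how well $\mathcal S_M$ approximates a general chain.

### 3.2 A Toy Example

Spectral sparsification keeps a transition with probability governed by its *leverage* $c_{ab}R(a,b)$. Three states show why this is not enough.

Consider the random walk with weight $1-\delta$ on the edges $xy$ and $zy$, and weight $\delta$ on $xz$. Add a loop at $z$ that makes its weighted degree $\delta^{-2}$. From $x$, the walk enters $z$ with probability $\delta$ and then waits there for $\delta^{-2}$ steps on average. Hence $H_1(x,y)\ge1/\delta$.

Now replace the edge $xz$ by loops of weight $\delta$ at its endpoints. The stationary distribution is unchanged, and the Dirichlet form changes by a factor $1-O(\delta)$. Yet $H_1(x,y)$ falls to $1/(1-\delta)$.

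A rare transition can thus account for almost all of a hitting time. With $n^2$ hitting times to preserve, it could conceivably happen that every transition is essential to one of them.

## 4 Sparse Chains Preserve All Hitting Times

**Theorem 4.1 (Hitting-Time Sparsification).** Let $P$ be any irreducible chain on $n$ states, and let $\varepsilon\in(0,1)$. There is an irreducible chain $P'$ on the same states with at most
$$M=O\!\left(\varepsilon^{-2}\,n\,\log^6 n\,\log^4(2\Delta)\right)$$
transitions such that:

- every transition of $P'$ is a transition of $P$;
- $P'$ and $P$ have the same stationary distribution;
- for **all** states $x,y$ and **all** $\gamma\in(0,1]$,
$$(1-\varepsilon)H_\gamma(x,y)\le H'_\gamma(x,y)\le(1+\varepsilon)H_\gamma(x,y).$$

A randomized algorithm finds $P'$ in an expected $\mathrm{poly}(n)$ number of arithmetic operations.

**Overview.** The proof has three parts. First, few transitions can play the role of the edge $xz$ in Section 3.2, even over all goals and discounts. Second, we remove the other transitions by random switches that preserve $\pi$. Third, we charge the error of each switch to an energy whose total is only logarithmic in $\Delta$.

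### 4.1 Few Transitions Are Sensitive

**Definition 4.2 (Sensitivity).** For a transition $(a,b)$, let
$$\sigma_\gamma(a,b)=\max_{y\ne a}\ \gamma c_{ab}\,\Gamma(a,a)\,\frac{\big(H_\gamma(b,y)-136\,H_\gamma(a,y)\big)^+}{H_\gamma(a,y)},$$
where $\Gamma$ is the Green function for $y$ and $\gamma$.

The factor $\gamma c_{ab}\Gamma(a,a)$ is the expected number of uses of $(a,b)$ on the way from $a$ to $y$. The fraction measures how large a setback one use causes.

**Lemma 4.3 (Total Sensitivity).** For every state $a$,
$$\sum_b\sup_\gamma\sigma_\gamma(a,b)=O(\log^2(2\Delta)).$$

This lemma is where the triangle inequality enters. We group the goals into logarithmically many classes, and orient each pair in a class by which goal tends to be reached first. The resulting tournament has a *king*, a vertex that reaches every other in at most two steps. A large setback for any goal is then also a setback for the king of its class.

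### 4.2 Switching Along Alternating Cycles

An *alternating cycle* consists of distinct tails $a_1,\dots,a_r$, distinct heads $b_1,\dots,b_r$, and the $2r$ transitions $(a_i,b_i)$ and $(a_{i+1},b_i)$. Here $r\ge2$, and indices are modulo $r$. Let $t$ be the smallest flow on the cycle. The *switch* with sign $s\in\{\pm1\}$ replaces $C$ by $C+sB$, where
$$B=t\sum_i(\mathbf e_{a_i}-\mathbf e_{a_{i+1}})\mathbf e_{b_i}^\top .$$
A switch preserves nonnegativity and all row and column sums. At least one of the two signs deletes a transition.

**Algorithm.** Put $k=\lceil\log_2n\rceil+2$ and $\mathcal G=\mathcal G(\varepsilon/3,2\Delta)$. While the current chain has $m>M$ transitions:

1. Compute its leverages $c_{ab}R(a,b)$ and sensitivities $\max_{\gamma\in\mathcal G}\sigma_\gamma(a,b)$. For each of the two scores, set aside the $\lfloor m/8\rfloor$ highest transitions.
2. From the rest, extract alternating cycles of length at most $2k$ that share no transitions, until at most $4n$ transitions remain.
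3. Switch one of these cycles, choosing the cycle and the sign uniformly at random.

We restart if the error potential of Appendix B.4 becomes too large. Each run succeeds with probability at least $3/4$.

### 4.3 Why the Errors Stay Small

For a fixed test, define the *energy* of a transition by
$$e(a,b)=\frac{\gamma c_{ab}}{V}\Big[g(a)\big(\sqrt{h(b)}-\sqrt{h(a)}\big)^2+h(b)\big(\sqrt{g(a)}-\sqrt{g(b)}\big)^2\Big].$$

**Lemma 4.4 (Total Energy).** For every test, $\sum_{a,b}e(a,b)\le2(1+\ln(2\Delta))$.

**Lemma 4.5 (Effect of One Switch).** Fix a test and an alternating cycle of length at most $2k$. Suppose that
$$\eta\ge544\sum_{\rm cycle}c_{ab}R(a,b)+\max_{\rm cycle}\sigma_\gamma(a,b),\qquad \rho:=3k\sqrt\eta\le\tfrac12 .$$
Put $E=4\sum_{\rm cycle}e(a,b)$. Both switched chains are irreducible. The value $V_s$ of the test after the switch with sign $s$ satisfies
$$V_s/V=1+sJ+Q_s,\qquad J^2\le\rho^2E,\qquad|Q_s|\le\rho E,$$
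where $J$ does not depend on $s$.

A random sign cancels $J$ in expectation. The remaining drift and variance are charged to the energy of the cycle. A random cycle carries only an $O(k/m)$ share of the total energy, and $\rho$ is $\sqrt{n/m}$ up to logarithms. The errors are therefore summable over $m$.

## 5 Learning Guarantees and Limits

A training example is a test $(x,y,\gamma)$ labeled by $H_\gamma(x,y)$. A model *fits* the example if its prediction has relative error at most $\varepsilon$.

**Corollary 5.1 (Generalization of Sparse Chains).** Let $M$ be as in Theorem 4.1, and let $\delta,\beta\in(0,1/2)$. Draw independent examples from any distribution on tests. With
$$O\!\left(\frac{M\log n\,\log(1/\delta)+\log(1/\beta)}{\delta}\right)$$
examples, the following hold.

- Some member of $\mathcal S_M$ fits all the examples.
- With probability at least $1-\beta$, every such member fits a fresh example with probability at least $1-\delta$.

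Neither result can be made independent of $\Delta$.

**Proposition 5.2 (The Number of Scales Matters).** Let $n=2qr+1$ for positive integers $q,r$. There is a family of $n$-state chains with $\Delta\le n2^{O(q)}$ such that:

1. Some member needs $\Omega(nq/\log n)$ transitions in any chain on $\mathcal X$ that preserves $H_1$ to relative error $1/2$.
2. Under a suitable distribution on tests, every learner needs $\Omega(nq)$ examples to achieve $\varepsilon=1/2$, $\delta=1/5$ and $\beta=1/3$.

For $r=1$, nearly all $n^2$ transitions are needed, up to a logarithmic factor. It also matters that goals are single states.

**Proposition 5.3 (Goal Sets Cannot Be Preserved).** For $n=2N$, there is a chain with $\Delta=n^{O(1)}$ with the following property. Any chain on $\mathcal X$ that preserves the expected hitting times of all *sets*, within a factor less than $\sqrt N$, has at least $N^2$ transitions.

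## 6 Related Work

**Quasimetric learning.** Latent quasimetrics include asymmetric norms [19], PQEs [26] and interval embeddings [27]. Hitting times and their discounted relatives are learned in [4, 13, 18], and studied as quasimetrics in [5]. Hoskins et al. [14] fit graphs to sampled effective resistances and observe empirically that the fit extends to unseen pairs. Corollary 5.1 proves a statement of this kind for sparse models of directed hitting times.

**Sparsification.** Spectral sparsifiers [23] and resistance sparsifiers [9] preserve commute times of undirected graphs, up to normalization. Cohen et al. [8] extend spectral sparsification to Eulerian directed graphs, and Ahmadinejad et al. [1] obtain stronger spectral guarantees for random walks. Commute times of directed chains admit relative-error sketches [7], and undirected hitting times admit additive-error sketches [24]. Spectral arguments control errors in a quadratic norm. A one-way hitting time can be arbitrarily small on that scale, and Section 3.2 shows that preserving the Dirichlet form and $\pi$ need not preserve it.

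**Proof techniques.** Random switching on alternating cycles is a form of dependent rounding [11]. Chu et al. [6] introduced short cycles for degree-preserving sparsification, and [20, 22] develop the use of low resistance in directed sparsifiers. Our algorithm builds on these ideas. Bounding total sensitivity is a standard approach to coresets [17], and tournament kings go back to Landau [16]. Lemma 4.4 uses the classical entropy function $u\ln u$, and is related in spirit to the localization of electrical flows [21]. The new ingredients are the sensitivity bound over all goals and the relative-error analysis of a switch.

## 7 Implications

For reaching individual states, dense random dynamics can be replaced by sparse ones, at a cost that is polylogarithmic in the longest expected travel time. On this class of quasimetrics, one model is differentiable, has violation $1$ and distortion near $1$, and has nearly linear size. Treewidth plays no role.

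The theorem concerns a Markov chain, such as a fixed policy in a decision process. It does not cover optimal control with a different policy for each goal. Corollary 5.1 is statistical: we sparsify a known chain efficiently, but we do not give an efficient algorithm for fitting a sparse chain to examples. That problem remains open, as do the optimal exponents in Theorem 4.1.

## References

1. A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS, 2023.
2. D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs*, Chapter 2. Monograph, 2002.
3. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
4. M. V. Boock, A. Akgül, M. M. Çelikok, M. Kandemir. Hitting time isomorphism for multi-stage planning with foundation policies. arXiv:2605.06470.
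5. P. Chebotarev, E. Deza. Hitting time quasi-metric and its forest representation. arXiv:1801.00413.
6. T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.
7. M. Cohen et al. Faster algorithms for computing the stationary distribution, simulating random walks, and more. arXiv:1608.03270.
8. M. Cohen et al. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC, 2017.
9. M. Dinitz, R. Krauthgamer, T. Wagner. Towards resistance sparsifiers. RANDOM, 2015.
10. R. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.
11. R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. JACM, 2006.
12. P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
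13. K. Hartikainen, X. Geng, T. Haarnoja, S. Levine. Dynamical distance learning for semi-supervised and unsupervised skill discovery. ICLR, 2020.
14. J. Hoskins, C. Musco, C. Musco, C. Tsourakakis. Learning networks from random walk-based node similarities. arXiv:1801.07386.
15. D. Klein, M. Randić. Resistance distance. J. Math. Chem., 1993.
16. H. Landau. On dominance relations and the structure of animal societies III. Bull. Math. Biophys., 1953.
17. M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
18. V. Myers et al. Learning temporal distances: contrastive successor features can provide a metric structure for decision-making. arXiv:2406.17098.
19. S. Pitis, H. Chan, K. Jamali, J. Ba. An inductive bias for distances: neural nets that respect the triangle inequality. ICLR, 2020.
20. S. Sachdeva, A. Thudi, Y. Zhao. Better sparsifiers for directed Eulerian graphs. ICALP, 2024.
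21. A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA, 2018.
22. A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian, Y. Zhao. Eulerian graph sparsification by effective resistance decomposition. SODA, 2025.
23. D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
24. A. Velingker, A. K. Sinop, I. Ktena, P. Veličković, S. Gollapudi. Affinity-aware graph networks. arXiv:2206.11941.
25. H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
26. T. Wang, P. Isola. On the learning and learnability of quasimetrics. ICLR, 2022. arXiv:2206.15478.
27. T. Wang, P. Isola. Improved representation of asymmetrical distances with interval quasimetric embeddings. arXiv:2211.15120.

# Appendix

## A Proofs for Sections 2 and 3

### A.1 Fact 2.2: Green Function Inequalities

For $v\ne y$, let $F(u,v)$ be the probability that the killed chain from $u$ reaches $v$ before $y$. The strong Markov property gives
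$$\Gamma(u,v)=F(u,v)\Gamma(v,v),\qquad F(u,v)\Gamma(v,z)\le\Gamma(u,z).\tag{2}$$
Hence $\Gamma(u,v)\Gamma(v,z)\le\Gamma(v,v)\Gamma(u,z)$ for all $u,v,z$. Summing against $\pi(z)$ gives the first inequality of part 2. Taking $x$ as the starting state gives the second.

By (2), $\Gamma(u,v)\le\Gamma(v,v)$. The flow $C^\top$ defines a chain with Green function $\Gamma^\top$, so also $\Gamma(u,v)\le\Gamma(u,u)$.

For $u\ne v$, put $\phi=\Gamma(\mathbf e_u-\mathbf e_v)$ and
$$w=\phi(u)-\phi(v)=\Gamma(u,u)+\Gamma(v,v)-\Gamma(u,v)-\Gamma(v,u).$$
Since $\phi(y)=0$,
$$w=\phi^\top(\Pi-\gamma C)\phi\ge\gamma\mathcal D(\phi)\ge\gamma w^2/R(u,v).$$
Thus $w\le R(u,v)/\gamma$. Each difference in part 1 is one of two nonnegative terms that sum to $w$. ∎

### A.2 Fact 2.3: Few Discounts Suffice

Take $1$ and the numbers $1-(1+\delta)^{-j}$ for $1\le j\le j_0$, where $j_0$ is least with $(1+\delta)^{-j_0}\le\delta/(2\Delta)$. The function $H_\gamma$ is nondecreasing in $\gamma$, while $(1-\gamma)H_\gamma=1-\mathbb E\gamma^{T_y}$ is nonincreasing. This proves the claim when $\bar\gamma<1$.

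If $\bar\gamma=1$, then $1-\gamma\le\delta/(2\Delta)$. Writing $T=T_y$ and using the Markov property,
$$H_1-H_\gamma\le(1-\gamma)\sum_{t\ge0}t\Pr(T>t)\le(1-\gamma)\sum_{t\ge0}\mathbb E(T-t)^+\le(1-\gamma)\Delta H_1 .$$
So $H_\gamma\ge(1-\delta/2)H_1\ge H_1/(1+\delta)$. ∎

### A.3 Proposition 3.1: Latent Dimension of a Cycle

Rescale so that $\hat d(x,x+1)\le K$ and $\hat d(x+1,x)\ge n-1$ for all $x$.

Suppose first that $\hat d(x,y)=\|f(x)-f(y)\|$ for an asymmetric seminorm. The vectors $v_x=f(x)-f(x+1)$ sum to zero. By Carathéodory's theorem, zero is a convex combination of at most $d+1$ of them. If $v_x$ has the largest coefficient, then $\|-v_x\|\le dK$. Hence $n-1\le dK$.

For PQE-LH, put $\psi(w)=1-e^{-w}$. By subadditivity, $\hat d(x+1,x)$ is at most the sum, over coordinates $u$, of the terms $\alpha\psi((u(x+1)-u(x))^+)$. Here $\alpha$ is the weight of the component containing $u$.

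If $\alpha\le2K$, such a term is at most $2K$. If $\alpha>2K$, the bound on forward distances gives $(u(x)-u(x+1))^+\le2K/\alpha$. Total rise equals total fall around the cycle, and $\psi(w)\le w$, so the term is at most $2K$ on average over $x$. Hence $n-1\le2dK$. ∎

## B Proofs for Section 4

### B.1 Lemma 4.3: Total Sensitivity

First fix $\gamma$. Write $H=H_\gamma$ and work with the killed chain. For $y\ne a$, let $\tau_y(b)$ be the expected time alive before reaching $\{a,y\}$ from $b$. Define
$$\nu_y=\pi(a)\Gamma(a,a),\qquad\ell_y=1+\gamma\sum_bP(a,b)\tau_y(b).$$
Splitting a trajectory at its visits to $a$ gives $H(a,y)=\nu_y\ell_y$. Therefore $1\le\ell_y\le\Delta$, and
$$\frac{\gamma c_{ab}\Gamma(a,a)}{H(a,y)}=\frac{\gamma P(a,b)}{\ell_y}.\tag{3}$$

**Unlikely goals.** Suppose that $y$ is reached from $a$ with probability less than $1/2$. Then $\gamma<1$ and
$$H(a,y)>\frac1{2(1-\gamma)}\ge\frac{H(b,y)}2\quad\text{for every }b.$$
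These goals contribute nothing to (5) below.

**The tournament.** Divide the remaining goals into at most $1+\log_2\Delta$ classes according to $\lfloor\log_2\ell_y\rfloor$. Write $y'\to y$ if the killed chain from $a$ reaches $y'$ before $y$ with probability at least $1/4$. Any two goals in a class are related in at least one direction. If $y'\to y$, then
$$H(y',y)\le4H(a,y),\qquad\nu_{y'}\le4\nu_y.\tag{4}$$

The first inequality follows from the strong Markov property at $T_{y'}$. For the second, an excursion from $a$ reaches $y'$ with probability at most $1/\nu_{y'}$. The expected number of excursions begun before $T_y$ is $\nu_y$. Hence $1/4\le\nu_y/\nu_{y'}$.

**The king.** Choose one valid direction for each pair in a class. A vertex $y^*$ of largest outdegree reaches every $y$ in the class in at most two steps. Otherwise $y$ would beat $y^*$ and all its outneighbors, and so have larger outdegree.

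The values $\ell$ within a class differ by a factor at most $2$. Along a path $y^*\to y'\to y$, (4) therefore gives
$$H(a,y')\le8H(a,y),\qquad H(a,y^*)\le32H(a,y),$$
$$H(y^*,y)\le4H(a,y')+4H(a,y)\le36H(a,y).$$
The bounds on $H(a,y^*)$ and $H(y^*,y)$ also hold for shorter paths. By the triangle inequality,
$$H(b,y)\le\tau_{y^*}(b)+H(a,y^*)+H(y^*,y)\le\tau_{y^*}(b)+68H(a,y).$$
Consequently,
$$\sum_b\max_{y\ne a}\frac{\gamma P(a,b)\,(H(b,y)-68H(a,y))^+}{\ell_y}\le\sum_{\text{kings }y^*}\sum_b\frac{2\gamma P(a,b)\tau_{y^*}(b)}{\ell_{y^*}}\le2(1+\log_2\Delta).\tag{5}$$

**All discounts.** Round an arbitrary $\gamma$ up to $\bar\gamma\in\mathcal G(1,\Delta)$. The quantity $\gamma\Gamma(a,a)$ is nondecreasing in $\gamma$, and $H_\gamma\le H_{\bar\gamma}\le2H_\gamma$. By (3), $\sigma_\gamma(a,b)$ is at most twice the $b$-th term on the left of (5), evaluated at $\bar\gamma$. Summing over the $O(\log(2\Delta))$ values of $\bar\gamma$ proves the lemma. ∎

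### B.2 Lemma 4.4: Total Energy

Put $\varphi(u)=u\ln u$, with $\varphi(0)=0$. For $u\ge0$ and $v>0$,
$$\varphi(u)-\varphi(v)-\varphi'(v)(u-v)=u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2.\tag{6}$$
This follows from $\ln w\le w-1$ with $w=\sqrt{v/u}$, and is immediate for $u=0$.

Let $f\ge0$ satisfy $f(y)=0$ and $Af\ge0$. Fix $a\ne y$. Apply (6) with $v=f(a)$, giving weight $\gamma c_{ab}$ to $u=f(b)$ and weight $(1-\gamma)\pi(a)$ to $u=0$. The weights sum to $\pi(a)$, so
$$\sum_b\gamma c_{ab}\big(\sqrt{f(b)}-\sqrt{f(a)}\big)^2\le-(A\varphi(f))(a)+(1+\ln f(a))(Af)(a).\tag{7}$$
If $f(a)=0$, then $(Af)(a)\ge0$ forces $f$ to vanish on all outneighbors of $a$. In that case (7) holds with all terms read as zero.

Take $f=h$, so that $Ah=\pi$ off $y$. Multiply (7) by $g(a)$ and sum, using $g^\top A=\mathbf e_x^\top$:
$$\sum_{a,b}\gamma c_{ab}\,g(a)\big(\sqrt{h(b)}-\sqrt{h(a)}\big)^2\le-\varphi(V)+V(1+\ln\Delta).$$

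Next apply (7) to the flow $C^\top$ with $f=g$. Multiply by $h$ and sum:
$$\sum_{a,b}\gamma c_{ab}\,h(b)\big(\sqrt{g(a)}-\sqrt{g(b)}\big)^2\le-\langle\pi,\varphi(g)\rangle+V(1+\ln g(x)).$$

By Jensen's inequality and $V\ge1$, we have $\langle\pi,\varphi(g)\rangle\ge\varphi(V)\ge0$. Finally, in any irreducible chain started at $x$, the expected number of visits to $x$ before $T_y$ is $\pi(x)(H_1(x,y)+H_1(y,x))$ [2]. Killing only reduces this number, so $g(x)\le2\Delta$. Add the two bounds and divide by $V$. ∎

### B.3 Lemma 4.5: Effect of One Switch

**Proof strategy.** The matrix $B$ has zero row and column sums, so we may subtract constants from the functions it acts on. If the Green function is large on the cycle, it is nearly constant there and we subtract that constant. If it is small, we use sensitivity. Both cases give the same three estimates, and these control the whole perturbation series.

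Let $Z$ be the set of states on the cycle. Put
$$D=\sum_{\rm cycle}R(a,b),\qquad\theta=\gamma t,\qquad K=\max_{u\in Z}\Gamma(u,u).$$
Since $t\le c_{ab}$ on the cycle, $tD\le\eta/544$. The $R$-diameter of $Z$ is at most $D$. By Fact 2.2(1), diagonal entries of $\Gamma$ on $Z$ differ by at most $D/\gamma$, and so
$$K-2D/\gamma\le\Gamma(u,v)\le K\qquad(u,v\in Z).\tag{8}$$

**Step 1: Three estimates.** We claim there are $\Gamma_0$ and $g_0$, each differing from $\Gamma$ and $g$ by a constant on $Z$, such that for every $u\in Z$ and every transition $(a,b)$ of the cycle,
$$\theta|\Gamma_0(u,a)|\,h(b)\le\eta\,h(u),\tag{9}$$
$$\theta g(a)\,|\Gamma_0(b,u)|\le2g(u),\tag{10}$$
$$|g_0(a)|\le g(a),\qquad\theta|g_0(a)|\,h(b)\le\eta V.\tag{11}$$

*Case $K>4D/\gamma$.* By (8), all entries of $\Gamma$ on $Z$ lie in $[K/2,K]$. Fact 2.2(2) then shows that $h$ and $g$ each vary by at most a factor $2$ on $Z$. Take $\Gamma_0(u,v)=\Gamma(u,v)-K$. Since $\theta|\Gamma_0|\le2tD$, both (9) and (10) follow.

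Let $z$ maximize $g$ on $Z$, and take $g_0=g-g(z)$. Then $|g_0(a)|\le g(a)$. Fact 2.2 gives
$$g(z)-g(a)\le g(z)\,\frac{\Gamma(z,z)-\Gamma(z,a)}{\Gamma(z,z)}\le\frac D\gamma\cdot\frac{g(z)}{\Gamma(z,z)}\le\frac D\gamma\cdot\frac V{h(z)}.$$
Since $h(b)\le2h(z)$, (11) follows.

*Case $K\le4D/\gamma$.* Take $\Gamma_0=\Gamma$ and $g_0=g$. Now $\theta K\le4tD\le1$. For $a\ne y$, Definition 4.2 and $\theta\le\gamma c_{ab}$ give
$$\theta\Gamma(a,a)h(b)\le(136\,\theta K+\sigma_\gamma(a,b))\,h(a)\le\eta\,h(a).$$
By Fact 2.2(2), $\Gamma(u,a)\le\Gamma(a,a)h(u)/h(a)$. This proves (9) for every $u\in\mathcal X$, and $u=x$ gives (11). If $a=y$, the left sides vanish.

For (10), we may assume $b\ne y$. Let $\omega$ be the expected number of visits to $a$ before reaching $\{b,y\}$, for the killed chain from $x$. Each such visit is followed by a first entry to $b$ with probability $\gamma P(a,b)$. Hence $\gamma P(a,b)\omega\le F(x,b)$. Splitting the visits to $a$ at time $T_b$,
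$$\theta g(a)=\frac{\theta\omega}{\pi(a)}+\theta F(x,b)\Gamma(b,a)\le(1+\theta K)F(x,b)\le2F(x,b).$$
Now (2) gives (10).

**Step 2: The perturbation series.** Put $\tilde B=\gamma B$. Between two factors of $\tilde B$, we may subtract any constant from the entries of $\Gamma$. Subtract $K$, and use the maximum absolute row sum norm on $Z$. The matrix $\tilde B$ has norm at most $2\theta$. By (8), the centered matrix has norm at most $4kD/\gamma$. The product of these bounds is $8ktD<1$.

Therefore $\sum_{j\ge0}\Gamma(s\tilde B\Gamma)^j$ converges. Its sum inverts $\Pi-\gamma(C+sB)$ off $y$.

This argument uses only the bound on $tD$, so it applies to $\gamma=1$ and every $y$. A closed set of states avoiding $y$ would make that matrix singular. Hence the switched chain is irreducible. For the given test,
$$V_s-V=\sum_{j\ge1}s^jS_j,\qquad S_j=g^\top\tilde B(\Gamma_0\tilde B)^{j-1}h.$$

Define
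$$\bar g_i=g(a_i)+g(a_{i+1}),\qquad\alpha_i=\frac{g(a_i)-g(a_{i+1})}{\bar g_i},$$
$$\bar h_i=h(b_i)+h(b_{i-1}),\qquad\beta_i=\frac{h(b_i)-h(b_{i-1})}{\bar h_i},$$
with $0/0=0$. Then
$$g^\top\tilde B=\theta\sum_i\bar g_i\alpha_i\,\mathbf e_{b_i}^\top,\qquad\tilde Bh=\theta\sum_i\bar h_i\beta_i\,\mathbf e_{a_i}.$$
Put
$$E^-=\theta\sum_ih(b_i)\bar g_i\alpha_i^2,\qquad E^+=\theta\sum_ig(a_i)\bar h_i\beta_i^2 .$$
For nonnegative $u,v,w$,
$$\frac{(u-v)^2}{u+v}\le2(\sqrt u-\sqrt v)^2\le4(\sqrt u-\sqrt w)^2+4(\sqrt v-\sqrt w)^2.$$
Use $w=g(b_i)$ in $E^-$ and $w=h(a_i)$ in $E^+$. Since $\theta\le\gamma c_{ab}$ on the cycle,
$$E^-+E^+\le EV.\tag{12}$$

**Step 3: The linear term.** We have $S_1=\theta\sum_ig_0(a_i)\bar h_i\beta_i$. By Cauchy–Schwarz and (11),
$$S_1^2\le\Big(\theta\sum_i|g_0(a_i)|\bar h_i\Big)\Big(\theta\sum_i|g_0(a_i)|\bar h_i\beta_i^2\Big)\le2k\eta V\,E^+.$$
So $J=S_1/V$ satisfies $J^2\le\rho^2E$.

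**Step 4: The higher terms.** Let $W=|\tilde B|$ and $G=|\Gamma_0|$ be the entrywise absolute values on $Z$. Summing (9) and (10) over the cycle gives the entrywise inequalities
$$GWh\le2k\eta\,h,\qquad g^\top WG\le4k\,g^\top.$$
For $j\ge2$, put
$$U_{ii'}=\theta^2\,\bar g_i\,[G(WG)^{j-2}](b_i,a_{i'})\,\bar h_{i'}.$$
Iterating the two inequalities,
$$\sum_{i'}U_{ii'}\le(2k\eta)^{j-1}\theta\bar g_ih(b_i),\qquad\sum_iU_{ii'}\le(4k)^{j-1}\theta g(a_{i'})\bar h_{i'}.$$
By Cauchy–Schwarz and (12),
$$|S_j|\le\sum_{i,i'}U_{ii'}|\alpha_i||\beta_{i'}|\le(8k^2\eta)^{(j-1)/2}\sqrt{E^-E^+}\le\rho^{j-1}EV/2 .$$
Summing over $j\ge2$ with $\rho\le1/2$ gives $|Q_s|\le\rho E$. ∎

### B.4 Theorem 4.1: Hitting-Time Sparsification

Put $\Lambda=1+\ln(4\Delta)$ and $\delta=\varepsilon/3$. Let $M=\lceil C_0\varepsilon^{-2}nk^6\Lambda^4\rceil$ for a large absolute constant $C_0$. The implicit constants below do not depend on $C_0$. Since $\Delta\ge n-1$, we have $k=O(\Lambda)$.

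If $M\ge n^2$, return $P$. Otherwise $\varepsilon^{-2}\Lambda^4\le n$. The set $\mathcal T$ of tests with discount in $\mathcal G$ then has size $n^{O(1)}$.

**The potential.** Let
$$p=\left\lceil\frac{\ln(16|\mathcal T|)}{\ln(1+\delta)}\right\rceil=O(k/\varepsilon),\qquad\Phi=\sum_{\mathcal T}\Big[\Big(\frac V{V^0}\Big)^p+\Big(\frac V{V^0}\Big)^{-p}\Big],$$
where $V^0$ and $V$ are the original and current values of a test. Initially $\Phi=\Phi_0=2|\mathcal T|$. We abort a run as soon as $\Phi\ge8\Phi_0$.

While $\Phi<8\Phi_0$, every ratio $V/V^0$ lies between $(1+\delta)^{-1}$ and $1+\delta$. In particular, the current hitting times are at most $2\Delta$. Lemmas 4.3 and 4.4 therefore apply to the current chain with $2\Delta$ in place of $\Delta$.

**The cycles.** Suppose there are $m>M$ transitions. At least $3m/4$ survive Step 1 of the algorithm. By (1) and Lemma 4.3, each survivor has leverage at most $16n/m$ and sensitivity $O(\Lambda^2n/m)$.

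View the survivors as edges of a bipartite graph on $n$ tails and $n$ heads. If this graph has more than $4n$ edges, repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. Breadth-first search in that subgraph finds a cycle of length at most $2\log_2(2n)+2\le2k$.

Since $m\ge16n$, Step 2 covers at least $m/2$ transitions. It therefore produces $q\ge m/(4k)$ cycles. Each satisfies the first hypothesis of Lemma 4.5, for every test in $\mathcal T$, with a common value $\eta=O(\Lambda^2n/m)$. Put
$$z_m=16p\rho\Lambda=O\big(\varepsilon^{-1}k^2\Lambda^2\sqrt{n/m}\big).$$
For large $C_0$, we have $z_m\le1/2$, and hence also $\rho\le1/2$.

**One iteration.** Fix a test, and let $\xi=sJ+Q_s$ be its relative change. The cycles share no transitions, so by Lemma 4.4 their values $E$ sum to at most $8\Lambda$. Lemma 4.5 gives
$$|\xi|\le\rho(\sqrt E+E)\le16\rho\Lambda\le\frac1{2p},\qquad\xi^2\le2\rho^2(E+E^2)\le18\rho^2\Lambda E .$$
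Averaging over the sign and the cycle,
$$|\mathbb E\xi|\le8\rho\Lambda/q,\qquad\mathbb E\xi^2\le144\rho^2\Lambda^2/q.$$
For $|\xi|\le1/(2p)$, Taylor's theorem gives $(1+\xi)^{\pm p}\le1\pm p\xi+O(p^2\xi^2)$. Conditionally on the past, we therefore have
$$\mathbb E\,\Phi_{\rm next}\le(1+r_m)\Phi,\qquad r_m=O(kz_m/m)=O\big(\varepsilon^{-1}k^3\Lambda^2\sqrt n\,m^{-3/2}\big).$$

**All iterations.** The number of transitions never increases, and each iteration decreases it with probability at least $1/2$. So the expected number of iterations at any given $m$ is at most $2$. For large $C_0$,
$$\sum_{m>M}r_m=O\big(\varepsilon^{-1}k^3\Lambda^2\sqrt{n/M}\big)\le\frac1{16}.$$
Every iteration starts with $\Phi<8\Phi_0$. Summing the expected increments and applying Fatou's lemma,
$$\mathbb E\,\Phi_{\rm final}\le\Phi_0+8\Phi_0\sum_{m>M}2r_m\le2\Phi_0 .$$
By Markov's inequality, the run aborts with probability at most $1/4$.

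A run that does not abort ends with an irreducible chain on at most $M$ of the original transitions, with stationary distribution $\pi$. All tests in $\mathcal T$ are preserved within a factor $1+\delta$. Fact 2.3, applied to both chains, extends this to every discount with factor $(1+\delta)^2\le1+\varepsilon$.

A run has at most $2n^2$ iterations in expectation. Each iteration uses polynomially many matrix inversions and graph searches. ∎

## C Proofs for Section 5

### C.1 Corollary 5.1: Generalization of Sparse Chains

Theorem 4.1 provides a member of $\mathcal S_M$ that fits every example.

For generalization we use Warren's bound [25], in the form given in [12]. If $L\ge M$, then $L$ real polynomials of degree at most $n$ in $M$ variables realize at most $(8enL/M)^M$ sign vectors in $\{-,0,+\}^L$.

Fix a set of $M$ allowed transitions, assuming without loss of generality that $M\le n^2$. There are at most $n^{2M}$ such sets. By Cramer's rule, the prediction on a test is a ratio of polynomials of degree at most $n$ in the transition probabilities, with positive denominator. Whether it lies in a given interval is decided by the signs of two such polynomials.

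If $N\ge M$ of these interval conditions are shattered by $\mathcal S_M$, then
$$2^N\le n^{2M}(16enN/M)^M,\qquad\text{so}\qquad N=O(M\log n).\tag{13}$$
The sets of tests that members of $\mathcal S_M$ fail to fit thus have VC dimension $d=O(M\log n)$.

By the net theorem [3], a sample of size $O(\delta^{-1}(d\log(1/\delta)+\log(1/\beta)))$ meets every such set of measure greater than $\delta$, with probability at least $1-\beta$. ∎

### C.2 Proposition 5.2: The Number of Scales Matters

Take a state $o$ and $r$ copies of the path
$$a_1\to\dots\to a_q\to b_1\to\dots\to b_q\to o .$$
The chain waits at $o$ for a geometric time of mean $w=q\cdot100^{2q+2}$. It then moves to $a_1$ in a uniformly chosen copy.

In each copy, choose numbers $s_{ij}\in\{1,4\}$ freely, for $1\le i,j\le q$. From $a_i$, the chain jumps to the successor of $b_j$ with probability $s_{ij}100^{-i-j}$. All remaining probability follows the path.

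A passage through a copy makes a jump with probability less than $0.001$. So an excursion from $o$ visits any given state $v\ne o$ with probability between $0.999/r$ and $1/r$. Its expected length, stopped at $v$, is between $w$ and $w+2q$. Hence
$$rw\le H_1(o,v)\le1.002\,rw,\qquad\Delta\le n2^{O(q)}.$$

From $a_i$, the chain reaches $o$ before $b_j$ exactly when it takes a jump $(i',j')$ with $i'\ge i$ and $j'\ge j$. This has probability between $s_{ij}100^{-i-j}$ and $(s_{ij}+0.09)100^{-i-j}$. The time to reach $\{b_j,o\}$ is at most $2q$. Therefore
$$s_{ij}\le\frac{H_1(a_i,b_j)}{rw\,100^{-i-j}}\le s_{ij}+0.1 .$$
An estimate of this ratio with relative error $1/2$ is at most $1.65$ when $s_{ij}=1$, and at least $2$ when $s_{ij}=4$. It thus determines $s_{ij}$.

There are $N=rq^2=(n-1)q/2$ such pairs. If $\mathcal S_M$ approximates every member of the family, it shatters $N$ interval conditions. Then (13) gives $M=\Omega(N/\log n)$.

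For the second claim, sample these $N$ tests uniformly, and choose the $s_{ij}$ independently and uniformly. After at most $N/2$ examples, at least $N/2$ of the values $s_{ij}$ have not been sampled. The exact labels could still reveal information about them, so we also randomize within the permitted ranges, as follows.

Let $x_{ij}$ denote the probability of the jump $(i,j)$, and write $x_{ij}=s_{ij}100^{-i-j}$ with $s_{ij}$ now real in $[1/2,4]$. The displayed estimate holds throughout this box. Its middle ratio is therefore $s_{ij}+\zeta_{ij}(s)$, for a continuous map $\zeta$ with values in $[0,0.1]^N$.

Given any target $v\in\{1,4\}^N$, the map $s\mapsto v-\zeta(s)$ sends the box into itself. By Brouwer's theorem it has a fixed point. At that point the $N$ ratios equal $v$ exactly. Add one such chain for each $v$ to the family.

Now choose $v$ uniformly. The labels of unsampled tests are independent of the training set, and no prediction fits both possible values. With probability at least $1/2$, a learner therefore errs on at least half of the unsampled tests, a set of measure at least $1/4$. ∎

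### C.3 Proposition 5.3: Goal Sets Cannot Be Preserved

Split the states into sets $\mathcal A$ and $\mathcal B$ of size $N$. From $a\in\mathcal A$, move to a uniform state of $\mathcal B$. From $b\in\mathcal B$, stay with probability $1-N^{-2}$, and otherwise move to a uniform state of $\mathcal A$. All hitting times are $O(N^3)$.

Starting from $a$, the expected time to leave $\{a\}$ is $1$. The expected time to leave $\{a,b\}$ is at least $N^2/N=N$. In any chain without the transition $(a,b)$, these two times are equal, so they cannot both be preserved within a factor less than $\sqrt N$. All $N^2$ transitions from $\mathcal A$ to $\mathcal B$ are therefore needed. ∎
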